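\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Di}{\mathcal{D}^{\backslash i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\hs}{h^{\star}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Stacking and stability under label noise: the optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
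Combining models is a standard way to make a learning algorithm less sensitive to its training set. We ask how much hypothesis stability can be obtained in this way, or in any other way, when the labels are noisy and the result must be accurate. We answer this up to logarithmic factors for every nontrivial class of finite VC dimension, every Tsybakov noise exponent $\gamma$, and every accuracy down to the minimax rate. At the minimax rate, the best hypothesis stability on $m$ examples is $m^{-(2\gamma+1)/(\gamma+2)}$ for every class. A bagged stacking algorithm attains it, whereas the general guarantee for bagging is $m^{-1/2}$. When accuracy is relaxed and $\gamma>0$, there are exactly two trade-off curves, and online learnability decides which one a class follows. In particular, for $0<\gamma\le1$, a class can be learned with stability $o(1/m)$ if and only if its Littlestone dimension is finite. We also determine the worst-case dependence on the VC dimension, which is attained by halfspaces.
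\end{abstract}

\section{Introduction}

Stacking~\cite{wolpert,breimanstack} trains a combiner on the outputs of a collection of base models. Like bagging~\cite{breimanbag}, it is often credited with making predictions less sensitive to the data. Arsov, Pavlovski and Kocarev~\cite{apk} proposed to explain its success through \emph{hypothesis stability}, the expected change in the loss at a new example when one of the $m$ training examples is deleted. They argued that the stability of a stack is the product of the stabilities of its parts, which gives order $m^{-4}$ in one of their examples.

The product formula does not hold in general. A combiner that ignores the data and copies the first base model has stability zero, yet the stack is exactly as unstable as that model. The question behind the formula remains: how much stability can a combination of models deliver? A constant predictor is perfectly stable, so the question needs an accuracy requirement. It also needs a noise model, because an accurate learner is most sensitive where the two labels are almost equally likely.

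We answer the question under Tsybakov's noise condition, whose exponent $\gamma\ge0$ ranges from unrestricted noise at $\gamma=0$ toward well-separated labels as $\gamma\to\infty$. Ignoring logarithms, our results are as follows.
\begin{itemize}
\item[$\bullet$] We give a stacking algorithm which, run on bags of size $n$, has hypothesis stability $\Delta^{3/2}\sqrt n/m$ under every distribution. Here $\Delta$ measures the fraction of inputs that are hard to classify. The assumption-free bound for bagging is $\sqrt n/m$~\cite{sbw}.
\item[$\bullet$] We prove that no algorithm has a better trade-off between accuracy and stability on any class of infinite Littlestone dimension. For halfspaces, the dependence on the dimension is optimal as well. On these classes, giving up accuracy buys stability when $\gamma<1$ and buys nothing when $\gamma\ge1$.
\item[$\bullet$] For classes of finite Littlestone dimension, we show that a two-level stack can be polynomially more stable, and we prove a matching lower bound for every such class.
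\end{itemize}

Section~\ref{sec:notation} fixes the notation, Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:related} reviews earlier work. The main theorems and their proofs are in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Prerequisites}\label{sec:notation}

An example is a pair $z=(x,y)\in\mathcal X\times\{-1,1\}$. The training set $\D=(z_1,\dots,z_m)$ and a test example $z$ are i.i.d.\ with law $P$, and $\Di$ is $\D$ without $z_i$. A learning algorithm $A$ maps a training set to a predictor $f_\D:\mathcal X\to[-1,1]$. Its loss is
\[
\ell(f,z)=\tfrac12\bigl(1-yf(x)\bigr).
\]
This is the classification loss when $f$ takes values $\pm1$. A randomized classifier is identified with its mean. This leaves its expected loss unchanged and, by Jensen's inequality, can only improve its stability, so our lower bounds cover randomized algorithms.

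Let $\eta(x)=\E[y\mid x]$, and let $\hs$ be a Bayes classifier, that is, a $\pm1$-valued function with $\eta\hs=|\eta|$ almost surely. The excess error of $f$ is
\[
\Ex_P(f)=\E_z[\ell(f,z)-\ell(\hs,z)]=\tfrac12\E_x\bigl[|\eta(x)|\,|f(x)-\hs(x)|\bigr].
\]
The base models come from a fixed class $\HH$ of $\pm1$-valued functions with VC dimension $1\le d<\infty$. A pool of $T$ given models has $d\le\log_2T$. We put $\Ex_P(\HH)=\inf_{h\in\HH}\Ex_P(h)$ and make the usual measurability assumptions. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences. Subscripts show any further dependence.

\begin{definition}\textup{\textbf{(Hypothesis stability)}~\cite{kr,be}}
\[
\beta(A,P)=\frac1m\sum_{i=1}^m\E\bigl|\ell(f_\D,z)-\ell(f_{\Di},z)\bigr|
=\frac1{2m}\sum_{i=1}^m\E\bigl|f_\D(x)-f_{\Di}(x)\bigr|.
\]
\end{definition}

\noindent Our algorithms are symmetric in the examples. Hence both our upper and our lower bounds remain true with a maximum over $i$ in place of the average.

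\begin{definition}\textup{\textbf{(Tsybakov noise)}~\cite{mt,tsy}}
Let $G_P(t)=\PP[|\eta(x)|<t]$. For $0\le\gamma<\infty$, the family $\mathcal P_\gamma(\HH)$ consists of all $P$ that have a Bayes classifier in $\HH$ and satisfy $G_P(t)\le t^\gamma$ for $0<t\le1/2$.
\end{definition}

\begin{definition}\textup{\textbf{(Optimal stability)}}
\[
\beta^*_\gamma(\HH,m,\varepsilon)=\inf_A\ \sup_{P\in\mathcal P_\gamma(\HH)}\beta(A,P),
\]
where the infimum is over all algorithms with $\E\,\Ex_P(f_\D)\le\varepsilon$ for every $P\in\mathcal P_\gamma(\HH)$.
\end{definition}

The Littlestone dimension $\Ldim(\HH)$ is the largest depth of a complete binary tree, with inputs at its internal nodes and the two labels on the edges leaving each node, in which every branch agrees with some member of $\HH$. We set $\Ldim(\emptyset)=-1$. A class is online learnable exactly when this dimension is finite~\cite{lit}. We use three classical facts.
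\begin{itemize}
\item[(F1)] On $N\ge d$ inputs, $\HH$ has at most $(eN/d)^d$ label patterns~\cite{sauer}.
\item[(F2)] Fix a classifier $\hs$ and draw $N$ i.i.d.\ inputs. With probability at least $1-\alpha$, every $h\in\HH$ that differs from $\hs$ on $k$ of them satisfies $\PP_x[h\ne\hs]\le C(k+d\log(2N)+\log(1/\alpha))/N$; see \cite[Section~5.1]{bbl}.
\item[(F3)] $\Ldim(\HH)=\infty$ if and only if for every $N$ there are inputs $x_0,\dots,x_N$ and $h_0,\dots,h_N\in\HH$ with $h_j(x_i)=1\iff i\le j$. This is due to Shelah and Hodges; see~\cite{almm}. The condition is symmetric between inputs and hypotheses. So if $\Ldim(\HH)$ is finite, then so is the Littlestone dimension of the dual class $\{h\mapsto h(x):x\in\mathcal X\}$.
\end{itemize}

\section{Combining Predictors: Two Stacking Algorithms}\label{sec:alg}

\subsection{Bagging a rule}

By a \emph{rule} we mean a procedure that takes an ordered list of $n$ examples and a random seed, and returns a predictor. Let $\bar f$ be its output on $n$ i.i.d.\ examples, averaged over the seed. Let $\bar f^{(j)}$ be the same with the $j$-th example replaced by an independent copy. The \emph{total influence} of the rule is
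\[
I=\frac12\sum_{j=1}^n\E\bigl|\bar f(x)-\bar f^{(j)}(x)\bigr|.
\]
By Jensen's inequality, we may bound each term using any coupling of the seeds of the two runs. The \emph{bagged} rule averages $\bar f$ over all ordered lists of $n$ distinct indices of the training set. The following is the standard subbagging estimate~\cite{eep}.

\begin{lemma}\label{lem:bag}\textup{\textbf{(From influence to stability)}}
If $n<m$, the bagged rule has the same expected excess error as the rule, and its hypothesis stability is at most $I/m$.
\end{lemma}
\begin{proof}
The excess error is affine in the predictor. For stability, draw a uniform list. If it contains $i$, replace $i$ by a uniform unused index. The new list is uniform among those avoiding $i$. The replacement occurs at each position with probability $1/m$, so Jensen's inequality gives the bound.
\end{proof}

\subsection{Stacking with a penalty on confident predictions}

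Algorithm~\ref{alg:stack} fits a convex combination of base models, as in~\cite{breimanstack}. It penalizes the combined \emph{predictions} by a smoothed negative entropy, and it places no penalty on the weights. Given $t\in(0,1]$ and $n\ge d$, put
\[
L=\log\frac{e(n+1)}d,\qquad \kappa=\frac dn,\qquad
\Psi(u)=\frac t4\int_0^u\frac{\artanh(s/(1+\kappa))}{\artanh(1/(1+\kappa))}\,ds\qquad(|u|\le1).
\]
The function $\Psi$ is even, smooth and strongly convex. Since $\artanh(1/(1+\kappa))=\frac12\log(1+2n/d)\le L$, differentiation gives
\begin{equation}\label{eq:psi}
|\Psi'(u)|\le\frac t4,\qquad \frac1{\Psi''(u)}\le\frac{8L}t\,(1-|u|+\kappa).
\end{equation}
Let $\phi(u)=\max\{-1,\min\{1,2u\}\}$.

\begin{algorithm}[ht]
\caption{Penalized stacking}\label{alg:stack}
\begin{algorithmic}[1]
\Procedure{Stack}{$z_1,\dots,z_n$; $t$; query $x_0$}
\State Draw $\xi_0,\dots,\xi_n$ independently with the Laplace density $\frac12e^{-|\xi|}$
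\State $v_0\gets\xi_0$, and $v_i\gets y_i+\xi_i$ for $i=1,\dots,n$
\State Choose a convex combination $F=\sum_{h\in\HH}\theta_hh$ maximizing $\sum_{i=0}^n\bigl[v_iF(x_i)-\Psi(F(x_i))\bigr]$
\State \textbf{return} $\phi(F(x_0))$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\noindent The weights $\theta$ need not be unique, but the values $F(x_0),\dots,F(x_n)$ are.

\subsection{Two-level stacking}

For classes of finite Littlestone dimension, Algorithm~\ref{alg:two} adds a first level. That level builds a rough classifier $g$ which hardly depends on the label noise. It then uses $g$ to push ambiguous labels in one direction before the combiner sees them.

\begin{algorithm}[ht]
\caption{Two-level stacking}\label{alg:two}
\begin{algorithmic}[1]
\Procedure{TwoLevel}{$z_1,\dots,z_{2n_1+n}$; $R$, $t$; query $x_0$}
\State $\hat h\gets$ a minimizer over $\HH$ of the number of errors on $z_1,\dots,z_{2n_1}$
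\State Draw $N$ uniformly from $\{n_1+1,\dots,2n_1\}$
\State Join two members of $\HH$ if they differ on at most $R$ of $x_1,\dots,x_N$
\State $V\gets$ the connected component of $\hat h$
\State $g(x)\gets$ the label $y$ maximizing $\Ldim\{h\in V:h(x)=y\}$ \Comment{Ties go to $+1$}
\State In each of the last $n$ examples, independently with probability $t$, replace $y_i$ by $g(x_i)$
\State \textbf{return} the output of \textsc{Stack} on these $n$ examples, with parameter $t$ and query $x_0$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Related work: stability, accuracy and noise}\label{sec:related}

\subsection{Stability of ensembles and its limits}

Elisseeff, Evgeniou and Pontil~\cite{eep} bounded the stability of bagging and subbagging in terms of that of the base algorithm. Soloff, Barber and Willett~\cite{sbw} removed all assumptions on the base algorithm. Their theorem gives $\beta\le C\sqrt n/m$ for bags of size $n\le m/2$, and Barber and Samworth~\cite{bs} extended it to general perturbations. These results use no information about the noise. The sharpness result of~\cite{sbw} concerns a worst-case base algorithm and does not limit other ways of solving a given learning problem.

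Dagan and Feldman~\cite{df} showed that the optimal \emph{uniform} stability of learning a VC class is $d/(\varepsilon m)$ up to logarithms. Hypothesis stability averages over the test input and can be far smaller. Chakraborty, Luo and Barber~\cite{clb} study minimax estimation under worst-case and average-case stability constraints. Sun, Qiao and Cheng~\cite{sqc} study the disagreement between classifiers trained on two independent samples, under smoothness and noise conditions. Without a stability constraint, the minimax excess error under Tsybakov noise is $(d/m)^{(\gamma+1)/(\gamma+2)}$ up to logarithms; see~\cite{mn,hwx}. We know of no earlier determination of $\beta^*_\gamma$.

The Littlestone dimension is known to characterize private and globally stable learning~\cite{almm,blm}, which are impossible when it is infinite. Hypothesis stability is attainable for every VC class, and here the dimension decides the rate.

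\subsection{Origins of the techniques}

Perturbing the labels is an idea of Breiman~\cite{breimanrand}. Including the query in the penalty comes from the Vovk--Azoury--Warmuth forecaster~\cite{vovk,aw}. We compute the trace of a Jacobian by Stein's identity~\cite{stein}, as is also done for perturbed online algorithms~\cite{alst}, and we control it by an offset maximal inequality in the style of~\cite{lrs}. The classifier $g$ in Algorithm~\ref{alg:two} uses Littlestone's prediction rule~\cite{lit}. The splitting argument of Lemma~\ref{lem:chain} follows the one behind stable regularity~\cite{ms}. Identity~\eqref{eq:score} is of the kind used in score attacks on private estimators~\cite{cwz}.

\section{Stability analysis: how stable can an accurate learner be?}\label{sec:main}

We write $\approx$ for equality up to constants and powers of $\log m$, with exponents depending only on $\gamma$. Put
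\[
\Delta_m=m^{-\frac{\gamma}{\gamma+2}},\qquad \varepsilon_m=m^{-\frac{\gamma+1}{\gamma+2}},\qquad \omega=\frac{\gamma-1}{\gamma+1}.
\]

\begin{theorem}\label{thm:main}\textup{\textbf{(Optimal hypothesis stability of every class)}}
Let $\HH$ have finite VC dimension and at least three members, and let $0\le\gamma<\infty$. For all large $m$ and all $\varepsilon$ with $C_{\HH,\gamma}\,\varepsilon_m\log m\le\varepsilon\le c_\gamma$,
\[
\beta^*_\gamma(\HH,m,\varepsilon)\approx\frac1m\times
\begin{cases}
\Delta_m+\Delta_m^2/\varepsilon,&\Ldim(\HH)<\infty,\\[2pt]
\varepsilon^{\omega},&\Ldim(\HH)=\infty,\ \gamma\le1,\\[2pt]
\varepsilon_m^{\omega},&\Ldim(\HH)=\infty,\ \gamma>1.
\end{cases}
\]
The constants depend on $\HH$ and $\gamma$. In the first two cases, the lower bound has no logarithmic factor.
\end{theorem}

\begin{theorem}\label{thm:dim}\textup{\textbf{(Optimal dependence on the dimension)}}
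Let $3\le d\le m$, let $\varepsilon_{m,d}=(d/m)^{(\gamma+1)/(\gamma+2)}$, and suppose that $C_\gamma\varepsilon_{m,d}\log m\le\varepsilon\le c_\gamma$. If $\HH$ is the class of homogeneous halfspaces in $\mathbb R^d$, then
\[
\beta^*_\gamma(\HH,m,\varepsilon)\approx\frac{\sqrt d}m\,\min\{\varepsilon^\omega,\varepsilon_{m,d}^\omega\},
\]
with constants depending only on $\gamma$. The upper bound holds for every class of VC dimension $d$.
\end{theorem}

At $\varepsilon\approx\varepsilon_m$, all three cases of Theorem~\ref{thm:main} give $m^{-(2\gamma+1)/(\gamma+2)}$. For example, let $\gamma=2$. Every class can be learned with the optimal excess error $m^{-3/4}$ and stability $m^{-5/4}$. For thresholds on the line, that stability cannot be improved even at a small constant excess error. For an online learnable class, it improves to $m^{-3/2}$ once excess error $m^{-1/2}$ is allowed, and it improves no further.

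\subsection{Stability of penalized stacking: why does the penalty help?}

\begin{theorem}\label{thm:stack}\textup{\textbf{(Accuracy and influence of penalized stacking)}}
Let $P$ be any distribution, let $t\in(0,1]$ and $n\ge d$, and put
\[
\Delta=G_P(t)+\frac{\Ex_P(\HH)}t+\frac{dL}{t^2n}.
\]
The predictor $f$ of Algorithm~\ref{alg:stack} satisfies:
\begin{itemize}
\item[(a)] $\E\,\Ex_P(f)\le Ct\Delta$;
\item[(b)] $\E|f(x)-\hs(x)|\le C\Delta$, even if one of the $n$ examples is fixed arbitrarily;
\item[(c)] $I\le C\Delta^{3/2}\sqrt{nL}$.
\end{itemize}
\end{theorem}

The penalty is very stiff near $\pm1$, so a confident fitted value barely responds to any label. The response matrix is symmetric, so the label of a confidently fitted example barely moves any prediction either. The proof makes this quantitative.

\begin{proof}
Give the query its true label $y_0$, and consider the \emph{symmetric experiment} in which $v_0=y_0+\xi_0$. In it, the $n+1$ indices are exchangeable. A unit shift changes the Laplace density by a factor of at most $e$. Thus the expectation of any nonnegative function of the inputs and $v$ in the real experiment is at most $e$ times its expectation in the symmetric one. We work in the symmetric experiment, and we identify functions on $\mathcal X$ with their vectors of values at $x_0,\dots,x_n$.

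\emph{Step 1: a maximal inequality.} Condition on the inputs. Let $\zeta_0,\dots,\zeta_n$ be independent, with $\E e^{\lambda\zeta_i}\le e^{2\lambda^2}$ for $|\lambda|\le1/2$. This holds for $\zeta=v-\eta$, because $e^{\lambda^2/2}/(1-\lambda^2)\le e^{2\lambda^2}$ in that range. It also holds for $\zeta=y-\eta$ and for uniform random signs. Define
\[
Z(\zeta)=\max_{h\in\HH}\Bigl(|\langle\zeta,h-\hs\rangle|-\tfrac t4\|h-\hs\|_1\Bigr)_+.
\]
Since $|h_i-\hs_i|\in\{0,2\}$, we have $\E e^{\pm\lambda\langle\zeta,h-\hs\rangle}\le e^{4\lambda^2\|h-\hs\|_1}$ for $0\le\lambda\le1/4$. Taking $\lambda=t/16$ and using (F1) gives
\begin{equation}\label{eq:max}
\PP[Z(\zeta)>u]\le2e^{dL-tu/16},\qquad (\E Z(\zeta)^2)^{1/2}\le CdL/t.
\end{equation}
The map $F\mapsto\|F-\hs\|_1$ is affine on $[-1,1]^{n+1}$. Hence every convex combination $F$ of members of $\HH$ satisfies
\begin{equation}\label{eq:hull}
|\langle\zeta,F-\hs\rangle|\le Z(\zeta)+\tfrac t4\|F-\hs\|_1.
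\end{equation}

\emph{Step 2: distance to the Bayes classifier.} Let $F=F(v)$ be the fitted vector, and put
\[
M=\|F-\hs\|_1,\qquad S=\langle\eta,\hs-F\rangle=\sum_i|\eta_i|\,|F_i-\hs_i|,\qquad N_t=\#\{i:|\eta_i|<t\}.
\]
Fix $h^\circ\in\HH$ with $\Ex_P(h^\circ)\le t\Delta$, and define $M^\circ,S^\circ$ in the same way from $h^\circ$. Then
\begin{equation}\label{eq:margin}
tM\le S+2tN_t,\qquad tM^\circ\le S^\circ+2tN_t.
\end{equation}
We have $\Psi(h^\circ_i)=\Psi(\hs_i)$, so the optimality of $F$ and \eqref{eq:psi} give $\langle v,h^\circ-F\rangle\le tM/4$. Write $Z=Z(v-\eta)$ and apply \eqref{eq:hull} to both $F$ and $h^\circ$:
\[
S-S^\circ=\langle v,h^\circ-F\rangle+\langle v-\eta,F-h^\circ\rangle\le\tfrac t2M+\tfrac t4M^\circ+2Z.
\]
Together with \eqref{eq:margin}, this yields
\[
\max\{S,tM\}\le\tfrac52S^\circ+5tN_t+4Z.
\]
Both $S^\circ$ and $N_t$ are sums of independent variables in $[0,2]$. Their means are at most $2(n+1)t\Delta$ and $(n+1)\Delta$, respectively. Since $tn\Delta\ge dL/t\ge1$, we conclude from \eqref{eq:max} that
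\begin{equation}\label{eq:moments}
\E S\le Ctn\Delta,\qquad (\E M^2)^{1/2}\le Cn\Delta.
\end{equation}
As $|\phi(F_0)-\hs_0|\le2|F_0-\hs_0|$, exchangeability proves (a), and it proves (b) for i.i.d.\ examples. If example $k$ is fixed, set $\eta_k=\hs_k=y_k$ in these two steps. That index contributes at most $2$ to $S^\circ$ and nothing to $N_t$, so \eqref{eq:moments} still holds. The other $n$ indices remain exchangeable, which completes (b).

\emph{Step 3: the response matrix.} By strong convexity, $v\mapsto F(v)$ is Lipschitz, and it is the gradient of the optimal value of the program. Its Jacobian $J_{ij}=\partial F_i/\partial v_j$ therefore exists and is symmetric almost everywhere. Adding the first-order optimality conditions at $v$ and $v'$ gives
\[
\langle v'-v,F(v')-F(v)\rangle\ge\sum_j\bigl(\Psi'(F_j(v'))-\Psi'(F_j(v))\bigr)\bigl(F_j(v')-F_j(v)\bigr).
\]
Take $v'=v+se_i$, divide by $s^2$, and let $s\to0$. By symmetry of $J$,
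\[
J_{ii}\ge\sum_j\Psi''(F_j)J_{ij}^2.
\]
Cauchy--Schwarz, \eqref{eq:psi} and the inequality $1-|F_j|\le|F_j-\hs_j|$ now give
\[
\sum_j|J_{ij}|\le\sqrt{J_{ii}}\,\sqrt{8L(M+2d)/t}.
\]
At most $2M$ indices have $|F_i|\le1/2$. A second use of Cauchy--Schwarz shows that
\[
Q:=\sum_{i:\,|F_i|\le1/2}\ \sum_j|J_{ij}|\le4(M+2d)\sqrt{L\tr J/t}.
\]
Let $\sigma_i=\sign\xi_i$. Integration by parts against the Laplace density gives $\E J_{ii}=\E[\sigma_iF_i]$. Hence, by \eqref{eq:max}, \eqref{eq:hull} and \eqref{eq:moments},
\[
\E\tr J=\E\langle\sigma,F-\hs\rangle\le\E Z(\sigma)+\tfrac t4\E M\le Ctn\Delta.
\]
Since $d\le n\Delta$, a final use of Cauchy--Schwarz gives
\begin{equation}\label{eq:Q}
\E Q\le C(n\Delta)^{3/2}\sqrt L.
\end{equation}

\emph{Step 4: deleting an example amounts to changing its label.} Fix $j\ge1$. Let $F^{-j}$ be a convex combination that maximizes the objective with its $j$-th term omitted, keeping the same $\Psi$. The value $F^{-j}_0$ is unique and does not depend on $z_j$. Choose $F^{-j}$ without reference to $v_j$, and put $v_j^*=\Psi'(F_j^{-j})\in[-\frac14,\frac14]$. When $v_j=v_j^*$, the vector $F^{-j}$ also maximizes the omitted term, so it solves the full program.

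Hold everything except $v_j$ fixed, and write $\chi(u)$ for the value of $\phi(F_0)$ at $v_j=u$. Then $|\phi(F_0)-\phi(F_0^{-j})|$ is at most the integral of $|\chi'|$ between $v_j^*$ and $v_j$. For $s\ge-2$ we have $\PP[\xi_j\ge s]\le e^2e^{-|s|}$, and symmetrically for the other tail. So the probability that $u$ lies between $v_j^*$ and $v_j$ is at most $2e^2$ times the density of $v_j$ at $u$. Therefore
\[
\E\bigl|\phi(F_0)-\phi(F_0^{-j})\bigr|\le2e^2\,\E|\chi'(v_j)|\le4e^2\,\E\bigl[|J_{0j}|\,\mathbf 1\{|F_0|\le\tfrac12\}\bigr].
\]
To replace $z_j$, compare each of the two runs with $F^{-j}_0$. Summing over $j$ and using exchangeability gives $I\le C\,\E Q/(n+1)$. Now \eqref{eq:Q} proves (c).
\end{proof}

\subsection{Stability of two-level stacking: why does online learnability help?}

A threshold can move a long way in tiny steps. The next lemma says that the members of an online learnable class cannot.

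\begin{lemma}\label{lem:chain}\textup{\textbf{(Connected components are small)}}
If $\Ldim(\HH)<\infty$, there is a constant $K=K(\HH)$ with the following property. Take any finite list of inputs and any $R\ge1$, and join two members of $\HH$ if they differ at no more than $R$ positions. Then any two members of one component differ at no more than $KR$ positions.
\end{lemma}
\begin{proof}
Let $k$ exceed the Littlestone dimension of the dual class, which is finite by (F3), and put $K=2\cdot3^k$. Suppose the ends of a path $h_0,\dots,h_s$ differ at more than $KR$ positions. Then there is a set $U$ of at least $3^kR$ positions on which $h_0$ is constant and $h_s=-h_0$.

Consider any $U'\subseteq U$ with $|U'|\ge3R$. The number of positions of $U'$ at which $h_j\ne h_0$ goes from $0$ to $|U'|$, changing by at most $R$ per step. So the two labels of some $h_j$ split $U'$ into parts of size at least $|U'|/3$. Splitting recursively, starting from $U$, produces a tree of depth $k$ with hypotheses at its nodes and a consistent input on every branch. This contradicts the choice of $k$.
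\end{proof}

For the rest of this subsection, let $\Ldim(\HH)=\lambda<\infty$, let $P\in\mathcal P_\gamma(\HH)$ with $\hs\in\HH$, and let $m$ be large. Put
\[
\bar t=\Bigl(\frac{d\log m}m\Bigr)^{1/(\gamma+2)},\qquad \bar\Delta=\bar t^{\,\gamma},\qquad n_1=\lfloor m/4\rfloor,\qquad R=C_1m\bar\Delta,
\]
where $C_1$ is a large absolute constant. Note that $m\bar\Delta=d\log m/\bar t^{\,2}$.

\begin{lemma}\label{lem:first}\textup{\textbf{(The first level)}}
Outside an event of probability $Cm^{-3}$, the classifier $g$ of Algorithm~\ref{alg:two} satisfies $\PP_x[g\ne\hs]\le C_\HH\bar\Delta$. Moreover, if $g^{(j)}$ is obtained by resampling $z_j$ and keeping $N$, then
\[
\sum_{j=1}^{2n_1}\PP[g(x)\ne g^{(j)}(x)]\le C_\HH\bar\Delta.
\]
\end{lemma}
\begin{proof}
Use the notation of the preceding subsection on the first $2n_1$ examples, with $t=\bar t$ and $F=\hat h$. Since $\langle y,\hat h-\hs\rangle\ge0$, we have $S\le Z(y-\eta)+\bar tM/4$. By \eqref{eq:margin},
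\[
M\le\tfrac43\bigl(2N_{\bar t}+Z(y-\eta)/\bar t\bigr).
\]
Chernoff's bound for $N_{\bar t}$ and \eqref{eq:max} show that $M\le R$ with probability at least $1-m^{-3}$. On this event, $\hat h$ and $\hs$ lie in the same component for every $N$.

For $n_1\le N\le2n_1$, let $V_N$ be the component of $\hs$ defined by $x_1,\dots,x_N$, and let $g_N$ be the classifier that the algorithm would build from $V_N$. On the event above, $g=g_N$. Adding inputs only removes edges, so $V_N$ decreases with $N$. For each $x$, the two numbers $\Ldim\{h\in V_N:h(x)=\pm1\}$ are then nonincreasing and lie in $\{-1,\dots,\lambda\}$. Thus $g_N(x)$ changes at most $2(\lambda+1)$ times as $N$ varies.

Next we show that for most $x$ it does not change at all. For each value $k$ taken by $\Ldim(V_N)$, take the largest $N$ with that value. Choose $2^k$ members of this $V_N$ that realize the branches of a tree of depth $k$. They belong to every $V_N$ of dimension $k$. Let $W\subseteq\mathcal X$ be the set on which at least one chosen hypothesis differs from $\hs$.

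If $x\notin W$, restricting $V_N$ to the label $\hs(x)$ at $x$ preserves its dimension. Restricting to the opposite label must lower the dimension, since otherwise there would be a deeper tree rooted at $x$. So $g_N(x)=\hs(x)$ for every $N$.

Fewer than $2^{\lambda+1}$ hypotheses were chosen, all in $V_{n_1}$. By Lemma~\ref{lem:chain}, each differs from $\hs$ on at most $KR$ of the first $n_1$ inputs. By (F2), $\PP_x[W]\le C_\HH\bar\Delta$ with probability at least $1-m^{-3}$. This proves the first claim, and it also gives
\[
\sum_{N=n_1+1}^{2n_1}\PP[g_N(x)\ne g_{N-1}(x)]\le2(\lambda+1)\,\E\,\PP_x[W]\le C_\HH\bar\Delta.
\]
Finally, $g_N$ is symmetric in its $N$ inputs. Resampling any one example therefore changes $g_N(x)$ with probability at most $2\PP[g_N(x)\ne g_{N-1}(x)]$. Average over the $n_1$ values of $N$ and sum over the $2n_1$ values of $j$. The exceptional events add at most $Cm^{-2}\le C\bar\Delta$.
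\end{proof}

\begin{theorem}\label{thm:two}\textup{\textbf{(Accuracy and influence of two-level stacking)}}
Let $3\bar t\le t\le1/2$ and $n=\lceil d\log m/(t^2\bar\Delta)\rceil$. Then Algorithm~\ref{alg:two} uses fewer than $m$ examples and satisfies
\[
\E\,\Ex_P(f)\le C_\HH\,t\bar\Delta,\qquad I\le C_\HH\,\frac{\bar\Delta\log m}t.
\]
\end{theorem}
\begin{proof}
We have $d\le n\le m/9+1$, so $2n_1+n<m$. The exceptional events of Lemma~\ref{lem:first} contribute $O(m^{-2})$ to both bounds, which is negligible. Condition on a first level with $\rho:=\PP_x[g\ne\hs]\le C_\HH\bar\Delta$.

The relabeled examples are i.i.d.\ from a distribution $P'$ with regression function $\eta'=(1-t)\eta+tg$. Where $g=\hs$ we have $\eta'\hs\ge t$, and elsewhere $\eta'\hs\ge-t$. Hence $G_{P'}(t)\le\rho$ and $\Ex_{P'}(\hs)\le t\rho$, and a Bayes classifier of $P'$ differs from $\hs$ with probability at most $\rho$. Theorem~\ref{thm:stack} therefore applies to $P'$ with $\Delta\le C_\HH\bar\Delta$.

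For accuracy, multiply $(1-t)|\eta|\le\eta'\hs+t\mathbf 1\{g\ne\hs\}$ by $|f-\hs|/2=\hs(\hs-f)/2$ and integrate. This gives
\[
(1-t)\,\Ex_P(f)\le\Ex_{P'}(f)+t\rho,
\]
and Theorem~\ref{thm:stack}(a) proves the first bound.

By Theorem~\ref{thm:stack}(c), the last $n$ examples contribute at most $C_\HH\bar\Delta^{3/2}\sqrt{n\log m}\le C_\HH\bar\Delta\log m/t$ to $I$. Here we redraw the relabeling coin together with the resampled example.

Now resample a first-level example $z_j$, and use the same seed in both runs. Condition on $g$ and $g^{(j)}$, both outside the exceptional event. The outputs coincide unless some second-level example receives different labels in the two runs. For a given such example, this has probability $t\,\PP_x[g\ne g^{(j)}]$. Conditionally on that example and its coin, Theorem~\ref{thm:stack}(b) places each output within $C_\HH\bar\Delta$ of $\hs$ in expected absolute value. So the expected absolute difference of the outputs is at most
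\[
C_\HH\bar\Delta\cdot nt\,\PP_x[g\ne g^{(j)}].
\]
By Lemma~\ref{lem:first}, the sum over $j$ has expectation at most $C_\HH nt\bar\Delta^2\le C_\HH\bar\Delta\log m/t$.
\end{proof}

\subsection{Can any other algorithm do better?}

The lower bounds move the distribution along a path on which an accurate prediction has to change. The likelihood score of $z_i$ has conditional mean zero. In the derivative of the expected prediction, we may therefore replace $f_\D$ by $f_\D-f_{\Di}$ in the $i$-th term. Stability thus limits how fast the prediction can change.

\subsubsection{A lower bound for every class}

\begin{proposition}\label{prop:two}\textup{\textbf{(Two inputs)}}
Let $|\HH|\ge3$ and $0<\varepsilon\le2^{-\gamma}/16$. For all large $m$,
\[
\beta^*_\gamma(\HH,m,\varepsilon)\ge c_\gamma\,(\Delta_m+\Delta_m^2/\varepsilon)/m.
\]
\end{proposition}
\begin{proof}
Among three distinct classifiers, two agree at some input $x'$ and differ at some input $x''$. For $\pi\le1/2$ and $|s|\le1/2$, let $P_{\pi,s}$ give mass $\pi$ to $x''$, with $\eta(x'')=s$. It gives the remaining mass to $x'$, with the common label. This distribution lies in $\mathcal P_\gamma(\HH)$ whenever $\pi\le|s|^\gamma$.

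Consider an algorithm with excess error at most $\varepsilon$ and stability at most $\beta$ on $\mathcal P_\gamma(\HH)$. Put $\Gamma(\pi,s)=\E f_\D(x'')$. The score of one example is at most $2$ in absolute value with respect to $s$, and at most $1/\pi$ with respect to $\pi$. For $\pi\le|s|^\gamma$ we have $\sum_i\E|f_\D(x'')-f_{\Di}(x'')|\le2m\beta/\pi$, and hence
\begin{equation}\label{eq:speed}
|\partial_s\Gamma|\le4m\beta/\pi,\qquad |\partial_\pi\Gamma|\le2m\beta/\pi^2.
\end{equation}

Let $s_0=(24m)^{-1/(\gamma+2)}$ and $\pi_0=s_0^\gamma/2$. The Kullback--Leibler divergence between the laws of $\D$ at $(\pi_0,\pm s_0)$ is at most $3m\pi_0s_0^2=1/16$. By Pinsker's inequality,
\[
\Gamma(\pi_0,s_0)-\Gamma(\pi_0,-s_0)\le\tfrac12.
\]
On the other hand, accuracy forces $\Gamma(\pi,s)-\Gamma(\pi,-s)\ge1$ whenever $s>0$, $\pi\le s^\gamma$ and $\pi s\ge4\varepsilon$. Take a path from $(\pi_0,s_0)$ to such a point. Along this path or along its mirror image under $s\mapsto-s$, the value of $\Gamma$ changes by at least $1/4$.

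If $\varepsilon\le\pi_0/8$, keep $\pi=\pi_0$ and increase $s$ to $4\varepsilon/\pi_0\le1/2$. This value exceeds $s_0$, by the two inequalities just proved. Then \eqref{eq:speed} gives $\beta\ge\pi_0^2/(64\varepsilon m)$.

If $\varepsilon>\pi_0/8$, then $\gamma>0$. Follow the path $\pi=s^\gamma/2$ up to $s=1/2$. By \eqref{eq:speed},
\[
\frac14\le\int_{s_0}^{1/2}\frac{4(1+\gamma)m\beta}{s^{1+\gamma}}\,ds\le\frac{4(1+\gamma)m\beta}{\gamma s_0^\gamma}.
\]
In each case, this is the claimed bound.
\end{proof}

\subsubsection{A lower bound for thresholds and halfspaces}

We now slide a decision boundary past the test input. For $\gamma>1$, the noise condition does not allow $\eta$ to cross zero linearly. We therefore insert a small jump whose position the sample cannot locate.

Fix an integer $p\ge1$ and numbers $\delta\in(0,1]$, $B>0$ and $r\ge0$, with $t:=Br\le1/2$. With probability $1-\delta$, the input is a special point whose label is always $+1$. Otherwise the input is \emph{active} and consists of three independent parts:
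\[
u\ \text{uniform on the unit sphere of }\mathbb R^p,\qquad k\ \text{uniform on }\{1,\dots,p\},\qquad b\sim N(0,1).
\]
When $p=1$ we take $u=1$. For $w\in\mathbb R^p$ and $a\in[-r,r]^p$, put $s=\langle w,u\rangle-b$, and define $P_{w,a}$ by
\[
\eta(u,k,b)=
\begin{cases}
t\sign(s-a_k),&|s|\le r,\\
\max\{-\frac12,\min\{\frac12,Bs\}\},&|s|>r.
\end{cases}
\]
On active inputs, $\sign(s-a_k)$ is a Bayes classifier. For every $w$ and $\rho>0$, an active input satisfies $\PP[|s|\le\rho]\le\rho$.

\begin{proposition}\label{prop:slide}\textup{\textbf{(A sliding boundary)}}
Let $m\ge2$ and $\mu=\min\{1,\sqrt{20\log m/p}\}$. Suppose that $r=0$, or else that
\begin{equation}\label{eq:hidden}
B\ge1\qquad\text{and}\qquad \max\{t,\ t^2rm/p\}\le10^{-4}/\log m.
\end{equation}
If an algorithm has expected excess error at most $10^{-6}\delta\min\{B,1\}$ under every $P_{w,a}$, then
\[
\sup_{w,a}\beta(A,P_{w,a})\ge\frac\delta{96B\mu m}.
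\]
\end{proposition}
\begin{proof}
Draw $w\sim N(0,I_p)$ and, independently, $a$ uniformly from $[-r,r]^p$. Condition the test input $x=(u,k,b)$ to be active.

\emph{Step 1: accuracy forces correlation.} Let $\rho=10^{-3}\ge r$. When $|s|>\rho$, the Bayes label is $\sign s$ and $|\eta|\ge\rho\min\{B,1\}$. Hence
\[
\E|f_\D(x)-\sign s|\le2\rho+2\cdot10^{-6}/\rho=0.004.
\]
The variable $\langle w,u\rangle$ is standard Gaussian, and $\E[\langle w,u\rangle\sign s]=1/\sqrt\pi$. By Cauchy--Schwarz,
\begin{equation}\label{eq:corr}
\E[\langle w,u\rangle f_\D(x)]\ge1/\sqrt\pi-\sqrt{0.008}>0.4.
\end{equation}

\emph{Step 2: correlation in terms of deletions.} Given $w$ and the inputs, let $q$ be the probability of the vector of training labels, averaged over $a$. It depends on $w$ only through the numbers $s_i=\langle w,u_i\rangle-b_i$ of the active examples. As a function of these numbers, it is Lipschitz and piecewise polynomial. Put $\psi_i=\partial\log q/\partial s_i$ for active $i$, and $\psi_i=0$ otherwise.

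Summing $q$ over $y_i$ removes its dependence on $s_i$. So $\psi_i$ has mean zero given $w$, the inputs and the other labels. Gaussian integration by parts in the direction $u$ now gives
\begin{equation}\label{eq:score}
\E[\langle w,u\rangle f_\D(x)]=\E\sum_{i\ \mathrm{active}}\langle u,u_i\rangle\,\psi_i\,\bigl(f_\D(x)-f_{\Di}(x)\bigr).
\end{equation}

\emph{Step 3: the scores are small.} We claim that
\begin{equation}\label{eq:tail}
\E|\psi_i|\le1,\qquad \E\bigl[|\psi_i|\,\mathbf 1\{|\psi_i|>16B\}\bigr]\le m^{-10}.
\end{equation}
If $|s_i|>r$, then $|\psi_i|\le2B\,\mathbf 1\{|s_i|\le1/(2B)\}$. This settles the case $r=0$. Suppose that $|s_i|<r$, and define
\[
\Lambda_i(\alpha)=\prod_j\bigl(1+ty_j\sign(s_j-\alpha)\bigr),\qquad \rho_i=\frac{\Lambda_i(s_i)}{\E_\alpha\Lambda_i(\alpha)}.
\]
Here $\alpha$ is uniform on $[-r,r]$, and the product is over the active $j\ne i$ with $k_j=k_i$ and $|s_j|\le r$. The only factor of $q$ that involves $s_i$ is proportional to
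\[
\frac1{2r}\int_{-r}^r\bigl(1+ty_i\sign(s_i-\alpha)\bigr)\Lambda_i(\alpha)\,d\alpha.
\]
This expression is at least $\frac12\E_\alpha\Lambda_i(\alpha)$, and its derivative in $s_i$ is $By_i\Lambda_i(s_i)$. Thus $|\psi_i|\le2B\rho_i$.

Given $w$ and the inputs, $\rho_i$ is the likelihood ratio of the other labels between the model with $a_{k_i}=s_i$ and the model with uniform $a_{k_i}$. In particular, its conditional mean is one. Therefore $\E|\psi_i|\le2B\,\PP[|s_i|\le1/(2B)]\le1$.

For the second claim in \eqref{eq:tail}, condition only on $w$ and $x_i$. By the same change of measure, $\E[\rho_i\mathbf 1\{\rho_i>8\}]$ equals the probability of $\rho_i>8$ in the model with $a_{k_i}=s_i$. By Jensen's inequality, $\log\rho_i\le\sum_{j\ne i}Y_j$, where
\[
Y_j=\E_\alpha\log\frac{1+ty_j\sign(s_j-s_i)}{1+ty_j\sign(s_j-\alpha)}
\]
if $j$ occurs in the product, and $Y_j=0$ otherwise. In that model, the $Y_j$ are independent. Each is nonzero with probability at most $r/p$, and $|Y_j|\le\log\frac{1+t}{1-t}\le3t$. Given $x_j$, its mean is at most $t\log\frac{1+t}{1-t}\le3t^2$. By \eqref{eq:hidden}, the sum has mean at most $1$, and Bernstein's inequality gives
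\[
\PP\Bigl[\sum_jY_j>2\Bigr]\le\exp\Bigl(-\frac1{2(9t^2rm/p+2t)}\Bigr)\le m^{-10}.
\]
Since $\log8>2$ and $2B\,\PP[|s_i|<r]\le2t\le1$, this proves \eqref{eq:tail}.

\emph{Step 4: the test direction is nearly orthogonal to the others.} The vector $u$ is independent of $(w,\D)$. By the spherical cap bound, $|\langle u,u_i\rangle|>\mu$ has conditional probability at most $2m^{-10}$. By \eqref{eq:tail}, the terms of \eqref{eq:score} with $|\langle u,u_i\rangle|>\mu$ or $|\psi_i|>16B$ contribute at most $6m^{-9}$ in total. With \eqref{eq:corr}, we obtain
\[
\frac13\le16B\mu\sum_{i=1}^m\E|f_\D(x)-f_{\Di}(x)|\le16B\mu\cdot\frac{2m}\delta\,\E_{w,a}\,\beta(A,P_{w,a}).\qedhere
\]
\end{proof}

\subsection{Proof of the main theorems}

\emph{Upper bounds for all classes.} Take $t$ with $(2d\log m/m)^{1/(\gamma+2)}\le t\le1/2$, and put $n=\lceil dt^{-\gamma-2}\log m\rceil$. Then $d\le n<m$ and $L\le2\log m$. For $P\in\mathcal P_\gamma(\HH)$, the quantity $\Delta$ of Theorem~\ref{thm:stack} is at most $3t^\gamma$. By Lemma~\ref{lem:bag}, the bagged version of Algorithm~\ref{alg:stack} satisfies
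\[
\E\,\Ex_P(f_\D)\le Ct^{\gamma+1},\qquad \beta\le C\,\frac{\sqrt d\,t^{\gamma-1}\log m}m.
\]
For $\gamma\le1$, choose $t=(\varepsilon/C)^{1/(\gamma+1)}$. For $\gamma>1$, choose the smallest permitted $t$. This proves the upper bound of Theorem~\ref{thm:dim} and those in the last two cases of Theorem~\ref{thm:main}.

\emph{Finite Littlestone dimension.} Apply Theorem~\ref{thm:two} with $t=\min\{1/2,\varepsilon/(C_\HH\bar\Delta)\}$. The assumed range of $\varepsilon$ ensures that $t\ge3\bar t$. By Lemma~\ref{lem:bag}, the bagged rule has excess error at most $\varepsilon$ and
\[
\beta\le C_\HH\,(\bar\Delta+\bar\Delta^2/\varepsilon)\,\frac{\log m}m.
\]
Proposition~\ref{prop:two} is the matching lower bound.

\emph{Parameters of the sliding boundary.} Let $\varepsilon\le10^{-6}/2$. For $\gamma\le1$, take
\[
r=0,\qquad B=(2\cdot10^6\varepsilon)^{1/(\gamma+1)},\qquad \delta=B^\gamma.
\]
For $\tau\le1/2$, every $P_{w,a}$ has $G(\tau)\le\delta\min\{1,\tau/B\}\le\tau^\gamma$. For $\gamma>1$ and $p\le m$, take
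\[
\delta=1,\qquad t=\frac{10^{-4}}{\log m}\Bigl(\frac pm\Bigr)^{1/(\gamma+2)},\qquad r=t^\gamma,\qquad B=t^{1-\gamma}.
\]
Then \eqref{eq:hidden} holds. Also $G(\tau)=0$ for $\tau\le t$, and $G(\tau)\le\tau/B\le\tau^\gamma$ for $t<\tau\le1/2$. So the noise condition holds in both cases. By Proposition~\ref{prop:slide}, excess error at most $2\varepsilon$ on this family forces
\begin{equation}\label{eq:lower}
\sup_{w,a}\beta(A,P_{w,a})\ge\frac{c_\gamma}{\mu m}\times
\begin{cases}
\varepsilon^\omega,&\gamma\le1,\\
(p/m)^{(\gamma-1)/(\gamma+2)}(\log m)^{1-\gamma},&\gamma>1.
\end{cases}
\end{equation}

\emph{Halfspaces.} Let $p=\lfloor(d-1)/2\rfloor$. Represent an active input by $(u,e_k,b)\in\mathbb R^{2p+1}$ and the special point by $(0,0,-1)$. The halfspace with normal $(w,-a,-1)$ is then a Bayes classifier. Since $1/\mu\ge c\sqrt{d/\log m}$, inequality \eqref{eq:lower} completes the proof of Theorem~\ref{thm:dim}.

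\emph{Infinite Littlestone dimension.} Take $p=1$, so that $\mu=1$. Then $\eta$ is a nonincreasing function of $b$ with values in $[-\frac12,\frac12]$. Cut the line into $N$ consecutive intervals of equal Gaussian mass. With the inputs supplied by (F3), map the special point to $x_0$ and the $i$-th interval to $x_i$.

On each interval, replace $\eta$ by its supremum or its infimum, whichever has the larger absolute value. This does not decrease $|\eta|$, it leaves a threshold as a Bayes classifier, and it changes $P_{w,a}$ by at most $1/N$ in total variation. The image of the modified distribution therefore lies in $\mathcal P_\gamma(\HH)$.

Take any algorithm with excess error at most $\varepsilon$ and stability at most $\beta$ on $\mathcal P_\gamma(\HH)$, and compose it with this map. Under each original $P_{w,a}$, the resulting algorithm has excess error at most $\varepsilon+O(m/N)$ and stability at most $\beta+O(m/N)$. Apply \eqref{eq:lower} and let $N\to\infty$. This completes the proof of Theorem~\ref{thm:main}.\qed

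\section{Conclusion}\label{sec:conclusion}

Up to logarithmic factors, we have found the best hypothesis stability that is compatible with a given accuracy under Tsybakov noise, and shown that bagged stacking algorithms attain it. With unrestricted noise, Theorem~\ref{thm:dim} gives $\sqrt d/(\varepsilon m)$ for halfspaces. Subbagged empirical risk minimization already achieves this by~\cite{sbw}, so no combiner can do substantially better there. For every $\gamma>0$, stacking improves polynomially on that guarantee at the minimax accuracy. This supports the intuition of~\cite{apk} that a combiner can add stability, although the optimal exponent of $1/m$ always stays below $2$.

Three questions remain. The logarithmic factors are not determined. Our choices of parameters use $\gamma$, and we do not know the cost in stability of adapting to it. Finally, the constant in Theorem~\ref{thm:two} is exponential in the Littlestone dimensions of the class and of its dual, and we do not know the true dependence.

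\end{document}
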